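# Hypothesis testing in heterogeneous populations of networks: statistical and computational limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-sample testing for populations of networks in which every subject has its own link probability matrix. That matrix is an unrestricted group baseline plus an individual effect of low rank. The effects may have any strength and may differ systematically between the groups. With $m\le n$ networks per group on $n$ nodes and effects of fixed rank, we show that the baselines can be compared at squared Frobenius separation $(n/m)\log m$, apart from an unidentifiable low-rank part. This is within a logarithm of the optimal rate for homogeneous populations, and the logarithm is necessary when $m\asymp n$. We also give a polynomial-time spectral test that works at separation $n/\sqrt m$ up to logarithms, and we prove that low-degree polynomials cannot improve on this order. Both tests apply to binary and weighted networks and require no eigengap, incoherence or variance estimate.

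## 1. Introduction

This work concerns the comparison of two groups of networks whose members are not replicates of one another. Brain networks, for example, vary with age, sex and many unrecorded factors, and the mix of these factors need not be the same among patients and controls.

Chen et al. (2020) propose a test based on the cubic trace of a normalized difference of mean adjacency matrices. It is well calibrated in their simulations. In null experiments with brain and microbiome data, however, their weighted tests reject at rates between $0.46$ and $0.78$ at nominal level $0.05$. They suspect within-class variation, which can make two samples differ for reasons unrelated to the contrast of interest. We ask whether that contrast can be isolated when the variation is unobserved, and at what cost in power.

The existing optimality theory assumes one link probability matrix per group. Ghoshdastidar et al. (2020) show that the minimax squared Frobenius separation is then of order $n/m$ for dense networks and $m\ge2$. Chatterjee et al. (2023) and Dan (2026) treat other norms, and Jin et al. (2024) compare two mixed-membership networks. Tests that allow for within-group variation have been derived from Bayesian models by Durante and Dunson (2018) and Gomes et al. (2018). We adopt the decomposition into a common matrix and low-rank individual deviations, versions of which appear in Wang et al. (2019) and MacDonald et al. (2022). We know of no earlier minimax analysis of testing in this model.

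The difficulty lies in weak effects. An effect of rank $r$ and operator norm below the noise level $\sqrt n$ cannot in general be estimated from its own network, and such effects need not cancel across subjects. Removing effects one network at a time can therefore leave a squared bias of order $rn$, however large $m$ is. Armstrong et al. (2022) address a related weak-factor bias in panel regression.

We show that fitting the effects jointly removes almost all of this bias. For fixed $r$ and $2\le m\le n$, the results are as follows.

| Setting | Squared separation |
|---|---|
| Homogeneous groups (known) | $n/m$ |
| Heterogeneous groups, all tests | at most $(n/m)\log m$, at least $n/m+\log m$ |
| Heterogeneous groups, polynomial time | at most $n/\sqrt m$ up to logarithms, with a matching low-degree lower bound |

In the regime $m=n^{a}$, $0<a<1$, considered by Chen et al., heterogeneity thus leaves the statistical exponent unchanged but creates a low-degree barrier.

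Section 2 introduces the model, the first test and the statistical lower bound. Section 3 gives the spectral test and the low-degree bound. Section 4 covers other settings, and Section 5 lists what remains open. The proofs are in the appendices.

## 2. A new test for heterogeneous binary networks

For groups $u=1,2$ and subjects $k=1,\dots,m$, we observe symmetric adjacency matrices with independent entries
$$A^{(k)}_{u,ij}\sim\mathrm{Bernoulli}\big(P_{u,ij}+R^{(k)}_{u,ij}\big),\qquad 1\le i\le j\le n. \tag{2.1}$$
The baselines $P_u$ and the effects $R_u^{(k)}$ are unknown symmetric matrices. We assume only that $\operatorname{rank}R_u^{(k)}\le r$ for a known $r\ge1$, and that the sums in (2.1) lie in $[0,1]$.

All guarantees are uniform over the effects. They therefore hold for random effects with any joint law, such as effects generated by latent node positions drawn afresh for each subject. The edges are then marginally dependent.

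Write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Let $[M]_s$ be a best symmetric approximation of rank at most $s$ to a symmetric matrix $M$. Put
$$\Delta=P_1-P_2,\qquad \tau_s=\|\Delta-[\Delta]_s\|_F .$$
We test
$$H_0:P_1=P_2\quad\text{against}\quad H_1:\tau_s^2\ge\rho^2. \tag{2.2}$$
Fix $\alpha\in(0,1/4]$. A test *separates at* $(\rho^2,s)$ if both of its error probabilities in (2.2) are at most $\alpha$ for all baselines and effects.

**Remark 1.** A part of $\Delta$ of rank $4r$ is unidentifiable. Suppose $\Delta=M_1+\dots+M_4$ with each term of rank at most $r$. The effects $(-M_1,M_2)$ then give the same link probabilities as the common baseline $P_1-M_1-M_3$ with effects $(M_3,-M_4)$. So $s=4r$ is the smallest admissible choice.

**Remark 2.** It is not enough to discard a few eigenvalues of the difference of group means. Divide the nodes into $9r$ equal communities and the subjects of group 1 into $9r$ equal classes. Let each class have its own community denser by $1/4$. Then $H_0$ holds, but the expected mean difference has $9r$ eigenvalues of order $n$.

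### 2.1. A test based on flat residuals

Pair the subjects arbitrarily and write
$$D_k=A_1^{(k)}-A_2^{(k)}=\Delta+L_k+W_k,\qquad \operatorname{rank}L_k\le2r, \tag{2.3}$$
where $W_k$ is the centered noise. Split the pairs into two halves of size $h=\lfloor m/2\rfloor$. A bar or the symbol $\operatorname{av}$ denotes the average over one half. Set
$$\|M\|_{(r)}^2=\sum_{i\le r}\sigma_i(M)^2,\qquad \beta=r+n/m .$$

**Definition 1.** A family of matrices $(E_k)$ is *$b$-flat* if, for every $j\ge1$ and all orthogonal projections $\Pi,\Pi'$ of rank at most $j$,
$$\operatorname{av}\|\Pi E_k\Pi'\|_{(r)}^2\le bj .$$

A flat family may have large low-rank components, but these cannot accumulate in a common small subspace. We fit the effects so that the residuals are flat. This extends to many subjects the residual constraint in the matrix Dantzig selector of Candès and Plan (2011). Below, $K$ is an absolute constant and $K_1,\dots,K_4$ depend only on $\alpha$. They are fixed in the proofs. Let
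$$\rho_0^2=r\,(r+n/m)\log(m\wedge n).$$

> **Algorithm 1.**
>
> 1. Separately in each half $v=1,2$, look for symmetric $\hat L_k$ of rank at most $2r$ such that the residuals $E_k=D_k-\hat L_k$ are $K\beta$-flat and satisfy $\max_k\|E_k\|\le K\sqrt n$.
> 2. Reject if there is no solution. Otherwise put $\hat\Delta_v=\bar E$.
> 3. Reject if $\operatorname{Tr}(\hat\Delta_1\hat\Delta_2)>K_1\rho_0^2$.

The last step is the split-sample Frobenius statistic of Ghoshdastidar et al. (2020), applied to the residuals.

**Theorem 1.** *There is $C=C(\alpha)$ such that, for all large $n$, all $r\ge1$ and $2\le m\le e^n$, Algorithm 1 separates at $(C\rho_0^2,\,4r)$. In particular, for $m\le n/r$ it suffices that*
$$\tau_{4r}^2\ \ge\ 2C\,\frac{rn\log m}{m}.$$

The proof is in Appendix B.1, and its idea is as follows. Under $H_0$, each fitting error has rank $O(r)$, and the family of errors is flat. Comparing nuclear norms on the leading $j$-dimensional eigenspace of the average error bounds its $j$th singular value by $O(\sqrt{r\beta/j})$. The squares of these bounds form a harmonic sum. The average effect is therefore estimated with squared error $O(\rho_0^2)$, although each individual effect may be missed by order $rn$.

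### 2.2. A lower bound

**Theorem 2.** *Fix $r\ge1$. There is $c>0$ such that, for all large $n$ and $2\le m\le n$, no test separates at*
$$\big(c\,(n/m+\log m),\ 8r\big).$$
*This remains true if the effects have rank at most one under $H_0$ and vanish under $H_1$.*

Since $\tau_{8r}\le\tau_{4r}$, the same bound holds for $s=4r$. Theorem 1 is thus optimal up to a factor $\log m$ for all $m\le n$. It is optimal up to a constant when $m$ is bounded or $m\asymp n$. At $m=n$ the minimax squared separation is of order $\log n$, compared with order $1$ for homogeneous groups.

The proof, in Appendix B.2, constructs rank-one effects whose average has eigenvalues of order $j^{-1/2}$. It shows that these effects cannot be distinguished from a shift of the baseline by their average.

**Remark 3.** The decay $1/m$ cannot continue for all $m$ when $r\ge2$. Let each subject in group 1 raise each of $9r$ fixed diagonal probabilities from $1/2$ to $1$, independently with probability $p$. The data have exactly the law of a homogeneous alternative with $\tau_{8r}^2=rp^2/4$. All effects have rank at most $r$, except with probability at most $m(9ep)^{r+1}$. A squared separation of order $rm^{-2/(r+1)}$ is therefore necessary.

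## 3. A spectral test in polynomial time

### 3.1. The test and its power

Algorithm 1 requires an exhaustive search. We replace it with a procedure that locates the directions in which the fitting errors accumulate and refits the effects there.

Let $E_k=D_k-[D_k]_{2r}$. The matrix $\operatorname{av}E_k^2$ is a natural tool for finding these directions. It is biased, however, both by the unknown edge variances and by the dependence of $[D_k]_{2r}$ on the noise. We use instead the self-adjoint operator on $n\times n$ matrices
$$\hat\Phi(S)=\operatorname{av}\big\{E_kSE_k-\mathcal D(\chi(E_k))S\big\}. \tag{3.1}$$
Here $\chi(x)=\min(x^2,4)$ acts entrywise, and $\mathcal D(M)S$ is the diagonal matrix with entries $\sum_aM_{ia}S_{aa}$. Sums of Kronecker squares such as (3.1) were used for tensor PCA by Hopkins et al. (2015). Step 2 below uses a level-set rounding in the spirit of Bilu and Linial (2006). Put
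$$\eta=K_3\,n\sqrt{\log n/m},\qquad \rho_1^2=r^2n(\log n)^{5/2}/\sqrt m .$$

> **Algorithm 2.** Run steps 1–4 separately in each half $v=1,2$.
>
> 1. Reject if $\max_k\|E_k\|>K\sqrt n$. Otherwise put $\check\Delta_v=\bar E$.
> 2. Start with $Q=I$. While the operator $S\mapsto Q\hat\Phi(QSQ)Q$ has norm greater than $4\eta\log(en)$:
>    - Take an eigenmatrix $S$ with $\|S\|_F=1$ for an eigenvalue of largest modulus. Write its singular value decomposition as $\sum_is_iy_iz_i^\top$, and put $S_j=\sum_{i\le j}y_iz_i^\top$.
>    - Choose $j\le j'\le\operatorname{rank}S$ maximizing $|\langle S_j,\hat\Phi(S_{j'})\rangle|/\sqrt{jj'}$.
>    - Subtract from $Q$ the projection onto the span of $y_1,\dots,y_j,z_1,\dots,z_j$.
> 3. Put $\Pi_1=I-Q$. Let $\Pi_2$ project onto the span of the range of $\Pi_1$ and the leading $\lceil r\sqrt m\rceil$ eigenvectors of $\operatorname{av}E_k\Pi_1E_k$.
> 4. Put $F_k=\Pi_2D_k\Pi_2-[\Pi_2D_k\Pi_2]_{2r}$. Reject if $\operatorname{av}\|F_k\|_{(r)}^2>K\beta\operatorname{rank}\Pi_2$. Otherwise put $\hat\Delta_v=\bar E-\Pi_2\bar E\Pi_2+\bar F$.
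> 5. Reject if $\operatorname{Tr}(\check\Delta_1\check\Delta_2)>K_2rn$ or $\operatorname{Tr}(\hat\Delta_1\hat\Delta_2)>K_4\rho_1^2$.

The loop runs at most $n$ times. The algorithm thus uses polynomially many arithmetic operations and eigendecompositions of matrices of order at most $n^2$.

**Theorem 3.** *There is $C=C(\alpha)$ such that, for all large $n$ and $2\le m\le n/r$, Algorithm 2 separates at $(C\rho_1^2,\,8r)$.*

The proof is in Appendix B.3. The key point is that Bessel's inequality bounds the bias of $\hat\Phi$ caused by reusing the data, whatever the dependence between the fit and the noise.

### 3.2. A low-degree barrier

Let $\mathbb Q$ be the null law under which all link probabilities equal $1/2$.

**Theorem 4.** *Fix $r\ge1$, let $m\ge2$ and $d\ge1$ depend on $n$, and suppose $\rho^2=o(n/\sqrt{md})$. There is a prior on the parameters of (2.1) under which $\tau_{8r}^2\ge\rho^2$ with probability tending to one, and whose data law $\mathbb P$ satisfies*
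$$|\mathrm E_{\mathbb P}f-\mathrm E_{\mathbb Q}f|=o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}$$
*uniformly over polynomials $f$ of degree at most $d$ in the observed entries.*

For polylogarithmic $d$, this matches Theorem 3 up to logarithms. Such a bound is standard evidence of computational hardness (Kunisky et al., 2019), but it is not a lower bound against all efficient algorithms. In the hard instance, the effects cancel the baseline difference on average. The calculation, in Appendix B.4, follows those for tensor PCA and for low-rank Gaussian mixtures (Lyu and Xia, 2023).

## 4. Extensions to other settings

### 4.1. Weighted networks

The proofs of Theorems 1 and 3 use only that the entries are independent, lie in $[0,1]$ and have the means in (2.1). Both theorems hold unchanged for bounded weights whose unknown distributions vary over edges and subjects. The lower bounds also persist, since binary networks are a special case.

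### 4.2. Networks without self-loops

If the diagonals in (2.1) are unobserved, set them to zero. This adds to $W_k$ a deterministic matrix of norm at most $1$, so Lemma 1 below holds with a larger $K$. Delete the diagonals of $\hat\Delta_1$ and $\hat\Delta_2$ in the last step of Algorithm 1. The same proof then gives Theorem 1 with the distance to rank $4r$ measured over off-diagonal entries.

### 4.3. Multiple samples

For a fixed number of groups, apply either test to every pair with a Bonferroni correction, taking $m$ to be the smallest group size. The guarantees hold with different constants whenever some pair of baselines is separated.

## 5. Discussion

For $m\le n$, individual effects of fixed rank cost at most a logarithm statistically. For low-degree tests they cost a factor of about $\sqrt m$ in squared separation, and a spectral test attains that order.

Our statistical bounds differ by a factor of at most $\log m$ when $1\ll m\ll n$, and we have not determined the exact factor there. The tests are valid for sparse networks, but their thresholds do not exploit sparsity. We have not optimized the constants or studied the tests numerically. Effects that are of low rank on a logistic scale would need a different argument.

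## Appendix A. Background results

Throughout, $c$ and $C$ denote constants that may change from line to line. We use the following facts.

**(A1) Weyl's inequality.** If $\operatorname{rank}(M-M')\le s$, then $\sigma_{i+s}(M)\le\sigma_i(M')$ for all $i$.

**(A2) Covering** (Candès and Plan, 2011). The $j\times j$ matrices of rank at most $r$ and Frobenius norm at most $1$ contain a $1/10$-net of size at most $e^{Cjr}$.

**(A3) Matrix Hoeffding inequality** (Tropp, 2012). If $X_1,\dots,X_h$ are independent centered symmetric $N\times N$ matrices with $\|X_k\|\le B$, then
$$\Pr\Big(\Big\|\sum_kX_k\Big\|\ge t\Big)\le2Ne^{-t^2/(8hB^2)}.$$

**(A4) Quadratic forms in signs.** Let $\varepsilon,\varepsilon'$ be independent vectors of independent uniform signs. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, for $p\ge2$,
$$\|\varepsilon^\top M\varepsilon'\|_{L^p}\le C\big(\sqrt p\,\|M\|_F+p\|M\|\big).$$
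Gaussian linearization and $\cosh x\le e^{x^2/2}$ give
$$\mathrm E\,e^{t|M\varepsilon|^2}\le\det(I-2tMM^\top)^{-1/2}\qquad\text{for }0\le 2t\|M\|^2<1 .$$

We also use two immediate properties of flatness. The sum of a $b$-flat and a $b'$-flat family is $(\sqrt b+\sqrt{b'})^2$-flat. Transposition, and multiplication on either side by a contraction that does not depend on $k$, preserve $b$-flatness.

## Appendix B. Proofs of the theorems

### B.1. Proof of Theorem 1

We first show that the noise is flat.

**Lemma 1.** *There is an absolute constant $K$ such that $\Pr(\|W_k\|>K\sqrt n)\le e^{-2n}$ for each $k$, and such that in each half $(W_k)$ is $K\beta$-flat with probability at least $1-e^{-n}$.*

*Proof.* The entries of $W_k$ on and above the diagonal are independent, centered and bounded by $2$. Hoeffding's inequality and a net of the sphere give the first claim.

For the second, fix $j\le n$ and consider
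$$\mathcal T=\sum_ka_k\langle W_k,\,UM_kU'^\top\rangle .$$
Here $|a|\le1$, the $n\times j$ matrices $U,U'$ are contractions, and each $M_k$ lies in the set of (A2). Then
$$\sup\mathcal T=\sup_{U,U'}\Big(\sum_k\|U^\top W_kU'\|_{(r)}^2\Big)^{1/2}.$$
For fixed arguments we have $\sum_k\|a_kUM_kU'^\top\|_F^2\le1$, so $\Pr(\mathcal T>t)\le e^{-ct^2}$.

Take $1/10$-nets for $a$, for each $M_k$, and, in operator norm, for $U$ and $U'$. Their product has log-cardinality at most $C(hjr+nj)$. A difference of two matrices of rank at most $r$ is a sum of two such matrices, each of Frobenius norm at most that of the difference. By multilinearity,
$$\sup\mathcal T\le\max_{\rm net}\mathcal T+\tfrac{1+2+1+1}{10}\sup\mathcal T .$$
Hence $(\sup\mathcal T)^2\le Cj(hr+n)$, except with probability $e^{-2nj}$. Divide by $h$ and sum the failure probabilities over $j$. ∎

The next lemma is deterministic and is the core of both upper bounds.

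**Lemma 2.** *Let $s\in\{4r,8r\}$ and $T=\Delta-[\Delta]_s$. Suppose the symmetric matrices $G_k$ are $b$-flat and satisfy $\operatorname{rank}(G_k-\Delta)\le s$ and $\|G_k\|^2\le a$. Then*
$$\|G_k-T\|_F^2\le Cra\quad\text{for every }k,\qquad \|\bar G-T\|_F^2\le Crb\log(2+a/b).$$

*Proof.* By (A1), $\|T\|\le\|G_k\|\le\sqrt a$. So $H_k=G_k-T$ has rank at most $16r$ and norm at most $2\sqrt a$. This gives the first claim.

Let $\Pi$ project onto the $s+r$ eigenvectors of $\Delta$ with eigenvalues largest in modulus, taking $\Pi=I$ if $s+r>n$. For $i\le r$, (A1) gives
$$\sigma_i(\Pi G_k\Pi)\ge\sigma_{i+s}(\Pi\Delta\Pi)=\sigma_i(T).$$
Flatness therefore implies $\|T\|_{(r)}^2\le9br$. For any $j\ge r$ and any projection $\Pi$ of rank at most $j$, it follows that
$$\operatorname{av}\|\Pi H_k\Pi\|_F^2\le16\operatorname{av}\|\Pi H_k\Pi\|_{(r)}^2\le32(bj+9br)\le320\,bj .$$

Apply this to the projection $\Pi_j$ onto the $j$ eigenvectors of $\bar H$ with eigenvalues largest in modulus. The case $j=r$ gives $\sum_{i\le r}\sigma_i(\bar H)^2\le320\,br$. For $j>r$,
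$$j\,\sigma_j(\bar H)\le\|\Pi_j\bar H\Pi_j\|_*\le\operatorname{av}\|\Pi_jH_k\Pi_j\|_*\le C\min\big(\sqrt{rbj},\ r\sqrt a\big).$$
Thus $\sigma_j(\bar H)^2\le C\min(rb/j,\,r^2a/j^2)$. Sum the first bound over $r<j\le r(2+a/b)$ and the second over the remaining $j$. ∎

The third lemma converts a bound on the bias into a test.

**Lemma 3.** *Let $T$ be deterministic and $\rho^2\ge n/m$. For $v=1,2$, let the symmetric matrix $\hat\Delta_v$ and the event $\mathcal A_v$ be determined by half $v$. Suppose $\|\hat\Delta_v-T-\bar W_v\|_F\le\rho$ on $\mathcal A_v$. Then, outside an event of probability $\alpha/4$, on $\mathcal A_1\cap\mathcal A_2$ we have*
$$\big|\operatorname{Tr}(\hat\Delta_1\hat\Delta_2)-\|T\|_F^2\big|\le\tfrac12\|T\|_F^2+C_\alpha\rho^2 .$$

*Proof.* Put $X_v=(\hat\Delta_v-\bar W_v)1_{\mathcal A_v}$. On $\mathcal A_1\cap\mathcal A_2$ the trace equals
$$\langle X_1,X_2\rangle+\langle X_1,\bar W_2\rangle+\langle\bar W_1,X_2\rangle+\langle\bar W_1,\bar W_2\rangle .$$
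The first term is within $2\rho\|T\|_F+\rho^2$ of $\|T\|_F^2$. The halves are independent, so each middle term has second moment at most $C(\|T\|_F+\rho)^2/m$, and the last has second moment at most $Cn^2/m^2$. Apply Chebyshev's inequality and $xy\le x^2/2+y^2/2$. ∎

We now prove the theorem. The noise bounds of Lemma 1 hold in both halves with probability $1-O(e^{-n})$. Let $\mathcal A_v$ be the event that they hold in half $v$ and that step 1 has a solution there.

On $\mathcal A_v$, the matrices
$$G_k=E_k-W_k=\Delta+L_k-\hat L_k$$
satisfy Lemma 2 with $s=4r$, $b=4K\beta$ and $a=4K^2n$. Lemma 3 therefore applies with $\rho=C\rho_0$ and $\|T\|_F=\tau_{4r}$. Take $K_1=C_\alpha C^2$.

Under $H_0$, the choice $\hat L_k=L_k$ is a solution whenever the noise bounds hold, and $T=0$. The test then accepts with probability at least $1-\alpha$. If instead $\tau_{4r}^2>4K_1\rho_0^2$, then with probability at least $1-\alpha$ either step 2 rejects or the trace exceeds $K_1\rho_0^2$. ∎

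### B.2. Proof of Theorem 2

Group 2 has all link probabilities equal to $1/2$ throughout. It suffices to prove the bounds $n/m$ and $\log m$ separately, and the second only for $m\to\infty$.

**The bound $n/m$.** Let $\xi$ be a symmetric matrix of independent uniform signs. Take $P_1=(\mathbf 1\mathbf 1^\top+\epsilon\xi)/2$ with $\epsilon^2=1/(2mn)$ and no effects. With $\xi'$ an independent copy, the likelihood ratio relative to $\mathbb Q$ has second moment
$$\mathrm E\prod_{i\le j}(1+\epsilon^2\xi_{ij}\xi'_{ij})^m\le e^{n^2m^2\epsilon^4/2}=e^{1/8}.$$
The total variation distance is thus below $1/4$. With probability tending to one,
$$\tau_{8r}^2\ge\epsilon^2\big(n^2-8r\|\xi\|^2\big)/4\ge cn/m .$$

**The bound $\log m$.** We use a Gaussian experiment first and return to binary data at the end.

*Step 1: the priors.* Let $J=\lfloor m^{1/25}\rfloor$ and $\Lambda=\operatorname{diag}(j^{-1/4})_{j\le J}$. Let $U$ be an $n\times J$ matrix of independent uniform entries $\pm n^{-1/2}$, conditioned on $\|U^\top U-I\|\le1/2$. The conditioning event has probability tending to one. Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform vectors in $\{\pm1\}^J$. For a small constant $\gamma>0$, put
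$$X_k=\gamma\,U\Lambda\varepsilon_k\varepsilon_k^\top\Lambda U^\top .$$
In this proof, bars denote averages over all $m$ subjects.

We compare $Y_k=X_k+Z_k$ with $Y_k=\bar X+Z_k$, where the $n\times n$ matrices $Z_k$ have independent standard normal entries. Each $X_k$ has rank one. With probability tending to one, $m^{-1}\sum_k\varepsilon_k\varepsilon_k^\top\succeq I/2$. On that event $\sigma_j(\bar X)\ge\gamma/(4\sqrt j)$ for $j\le J$, so
$$\sum_{j>8r}\sigma_j(\bar X)^2\ge c\log m. \tag{B.1}$$

*Step 2: reduction to overlaps.* Write $\omega=(U,\varepsilon)$, and let a prime denote an independent copy. Define
$$\kappa=\sum_k\langle X_k,X_k'\rangle,\qquad \kappa_0=\sum_k\langle X_k-\bar X,\,X_k'-\bar X'\rangle .$$
Under pure noise, with expectation $\mathrm E_0$, the mean $\bar Y$ is independent of the residuals $(Y_k-\bar Y)$. The two mixture densities can therefore be written as $\mathrm E_\omega f_\omega g_\omega$ and $f=\mathrm E_\omega f_\omega$, where $f_\omega$ is the likelihood ratio of the mean and $g_\omega$ that of the residuals. They satisfy
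$$\mathrm E_0f_\omega f_{\omega'}=e^{\kappa-\kappa_0},\qquad \mathrm E_0g_\omega g_{\omega'}=e^{\kappa_0}.$$

Fix $\delta>0$. The set $\{f<\delta\}$ contributes at most $2\delta$ to the $L^1$ distance between the mixtures. By Cauchy–Schwarz, the square of the remaining contribution is at most
$$\mathrm E_0\Big[\frac{1_{\{f\ge\delta\}}}{f}\,\mathrm E_{\omega,\omega'}f_\omega f_{\omega'}(e^{\kappa_0}-1)\Big]\le e^\delta-1+\frac1\delta\,\mathrm E\big[e^{\kappa}1_{\{\kappa_0>\delta\}}\big]. \tag{B.2}$$

*Step 3: an exponential moment.* Put $O=U^\top U'$, so that $\|O\|\le3/2$. Given $O$, the variable $\kappa/\gamma^2$ is a sum of $m$ independent copies of $\zeta^2$, where $\zeta=\varepsilon^\top\Lambda O\Lambda\varepsilon'$.

For an integer $p\ge2$, split the coordinates into a head $j\le p$ and a tail $j>p$. The head of $\Lambda\varepsilon$ has squared norm at most $2\sqrt p$, and the tail weights are at most $p^{-1/4}$. This bounds the four parts of $\zeta$ as follows.

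- The head–head part is at most $2\sqrt p\,\|O\|$ in modulus.
- Given the head, each mixed part is a sum of signs whose coefficient vector has norm at most $\sqrt2\,\|O\|$.
- By (A4), the tail–tail part has $L^p$ norm at most $C(\|O\|_F+\sqrt p\,\|O\|)$.

Hence $\|\zeta\|_{L^p}\le C(\|O\|_F+\sqrt p\,\|O\|)$ for all $p\ge2$. By Markov's inequality, $|\zeta|\le C'(\|O\|_F+\|O\|\psi)$ for some $\psi\ge0$ with $\mathrm E(e^{\psi^2}\mid O)\le e$. For small $\gamma$, Jensen's inequality now gives
$$\mathrm E\big(e^{2\gamma^2\zeta^2}\mid O\big)\le e^{C\gamma^2\|O\|_F^2}.$$
Fix $U'$, drop the conditioning on $U$ at the cost of a factor $2$, and apply (A4) to each column of $U$. Since $m\le n$,
$$\mathrm E\,e^{2\kappa}\le\mathrm E\,e^{C\gamma^2n\|O\|_F^2}\le2(1-3C\gamma^2)^{-J^2/2}\le2e^{J^2}. \tag{B.3}$$

*Step 4: the centered overlap.* With $B=\Lambda O\Lambda$, we have
$$\kappa_0=\gamma^2\sum_{a\ne b,\ a'\ne b'}B_{aa'}B_{bb'}N_{aba'b'},\qquad N_{aba'b'}=\sum_k\big(\varepsilon_{ka}\varepsilon_{kb}-\overline{\varepsilon_a\varepsilon_b}\big)\varepsilon'_{ka'}\varepsilon'_{kb'} .$$
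By Hoeffding's inequality, all $|O_{aa'}|\le J^2/\sqrt n$ and all $|N_{aba'b'}|\le J^2\sqrt m$, except with probability $CJ^4e^{-J^4/2}$. When these bounds hold, $|\kappa_0|\le J^{10}\sqrt m/n\to0$.

By (B.3) and Cauchy–Schwarz, the last expectation in (B.2) tends to zero. As $\delta$ was arbitrary, the two Gaussian mixtures have vanishing total variation distance.

*Step 5: binary data.* Set $A^{(k)}_{1,ij}=1\{Y_{k,ij}>0\}$ for $i\le j$. An entry with mean $x$ becomes a Bernoulli variable with parameter $1/2+x/\sqrt{2\pi}+O(|x|^3)$. Here $|x|\le J^2/n$. Dropping the cubic terms thus gives a law within Kullback–Leibler divergence $Cmn^2(J^2/n)^6=o(1)$.

The first mixture becomes a null with effects $X_k/\sqrt{2\pi}$. The second becomes a homogeneous alternative with $\Delta=\bar X/\sqrt{2\pi}$. Their total variation distance tends to zero, and (B.1) completes the proof. ∎

### B.3. Proof of Theorem 3

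Work in one half, and put $G_k=E_k-W_k$. Then $\operatorname{rank}(G_k-\Delta)\le4r$. Let $\mathcal B_k$ be the event that $\|E_k\|$ and $\|W_k\|$ are both at most $K\sqrt n$. Since $m\le n/r$, we have $\beta\le2n/m$ and $\sqrt{rn}\le n/\sqrt m$.

*Step 1: large differences.* The first claim of Lemma 2 does not use flatness. It shows that, on $\mathcal B_k$,
$$\big\|G_k-(\Delta-[\Delta]_{4r})\big\|_F^2\le Crn .$$
Apply Lemma 3 to $\check\Delta_v$ with $\rho^2=Crn$, and choose $K_2$ accordingly. Under $H_0$, step 1 of the algorithm passes when the noise bounds hold, because $\|E_k\|\le\|W_k\|$. The first statistic in step 5 then causes rejection with probability at most $\alpha/4+o(1)$.

Lemma 3 also gives the required power when $\tau_{4r}^2>4K_2rn$. We may therefore assume $\tau_{4r}^2\le4K_2rn$, a case that includes $H_0$. Then
$$\|G_k\|\le2K\sqrt n\quad\text{and}\quad\|G_k\|_F^2\le Crn\qquad\text{on }\mathcal B_k. \tag{B.4}$$

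*Step 2: the operator estimate.* Let $\Phi(S)=\operatorname{av}G_kSG_k$. We claim that, for $K_3$ large,
$$\|\hat\Phi-\Phi\|\le\eta\quad\text{on }\textstyle\bigcap_k\mathcal B_k,\text{ outside an event of probability }o(1). \tag{B.5}$$
Write $M\otimes M'$ for the map $S\mapsto MSM'$, and $\circ$ for the entrywise product. Then $\hat\Phi-\Phi$ is the average over $k$ of
$$\underbrace{G_k\otimes W_k+W_k\otimes G_k}_{\Psi_k}\ +\ \underbrace{W_k\otimes W_k-\mathcal D(W_k\circ W_k)}_{\Xi_k}\ +\ \mathcal D\big(W_k\circ W_k-\chi(E_k)\big).$$

For the last term, note that $\|\mathcal D(M)\|=\|M\|$, that $\chi(W_k)=W_k\circ W_k$, and that $\chi$ is $4$-Lipschitz. Its norm is therefore at most $4\|G_k\|_F\le C\sqrt{rn}$ on $\mathcal B_k$.

For $\Psi_k$, put $G=G_k1_{\mathcal B_k}$. The variables $(W_{k,ij})_{i\le j}$ are orthogonal and have variance at most $1/2$. Bessel's inequality gives
$$\sum_{i,j}\big(\mathrm E\,G_{ab}W_{k,ij}\big)^2\le\mathrm E\,G_{ab}^2 .$$
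Summing over $a,b$ and using (B.4), we get $\|\mathrm E\,\Psi_k1_{\mathcal B_k}\|\le C\sqrt{rn}$. Also $\|\Psi_k1_{\mathcal B_k}\|\le Cn$.

For $\Xi_k$, direct calculation shows that $(\mathrm E\,\Xi_k)(S)$ has entries $\operatorname{Var}(W_{k,ij})S_{ji}1_{\{i\ne j\}}$. So $\|\mathrm E\,\Xi_k\|\le1/2$. Moreover $\|\Xi_k\|\le2\|W_k\|^2\le8n^2$. Restricting $\Xi_k$ to the event $\{\|W_k\|\le K\sqrt n\}$ therefore bounds it by $Cn$ and changes its mean by $o(1)$.

The restricted operators are self-adjoint and independent over $k$. By (A3) with $N=n^2$, their averages are within $Cn\sqrt{\log n/m}$ of their means with probability $1-o(1)$. This proves (B.5).

Let $\mathcal A_v$ be the event that, in half $v$, the bounds of Lemma 1 hold, $\|\hat\Phi-\Phi\|\le\eta$, and steps 1 and 4 of the algorithm do not reject. Steps 3 and 4 below are deterministic on this event.

*Step 3: the removed subspace is small.* Let $\Gamma=\operatorname{av}G_k^2$, so that $\operatorname{Tr}\Gamma\le Crn$. Consider one round of the loop. With the $s_j$ in decreasing order,
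$$S=\sum_j(s_j-s_{j+1})S_j,\qquad \sum_j(s_j-s_{j+1})\sqrt j\le\sum_j\frac{s_j}{\sqrt j}\le\sqrt{\log(en)} .$$
Since $|\langle S,\hat\Phi(S)\rangle|>4\eta\log(en)$, the selected pair satisfies $|\langle S_j,\hat\Phi(S_{j'})\rangle|>4\eta\sqrt{jj'}$.

Let $\Pi_0$ be the projection removed in this round. It has rank at most $2j$. Using (B.5) and $\|S_{j'}\|\le1$,
$$3\eta j\le|\langle S_j,\Phi(S_{j'})\rangle|\le\operatorname{av}\sum_{i\le j}|G_ky_i|\,|G_kz_i|\le\operatorname{Tr}(\Gamma\Pi_0).$$
Because $S=QSQ$, the projections removed in different rounds are mutually orthogonal. Summing over the rounds gives $\operatorname{rank}\Pi_1\le\operatorname{Tr}\Gamma/\eta$, and so
$$\operatorname{rank}\Pi_2\le Cr\sqrt m,\qquad \beta\operatorname{rank}\Pi_2\le Crn/\sqrt m. \tag{B.6}$$

*Step 4: the corrected errors are flat.* Define
$$\tilde G_k=G_k-\Pi_2G_k\Pi_2+F_k-\Pi_2W_k\Pi_2 .$$
Then $\hat\Delta_v=\operatorname{av}\tilde G_k+\bar W$. The matrix
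$$\tilde G_k-\Delta=L_k-[D_k]_{2r}+\Pi_2[D_k]_{2r}\Pi_2-[\Pi_2D_k\Pi_2]_{2r}$$
has rank at most $8r$. Also $\|F_k\|\le\sigma_{2r+1}(D_k)=\|E_k\|$, so $\|\tilde G_k\|\le C\sqrt n$. Since $\Pi_2\Pi_1=\Pi_1$, we can write
$$\tilde G_k=\big(QG_kQ-\Pi_2QG_kQ\Pi_2\big)+\Pi_1G_k(I-\Pi_2)+(I-\Pi_2)G_k\Pi_1+\big(F_k-\Pi_2W_k\Pi_2\big).$$
We check that each of these four terms is flat.

For projections $\Pi,\Pi'$ of rank at most $j$, the stopping rule and (B.5) give
$$\operatorname{av}\|\Pi QG_kQ\Pi'\|_F^2=\big\langle Q\Pi Q,\ \Phi(Q\Pi'Q)\big\rangle\le5\eta\log(en)\,j .$$
So the first term is $C\eta\log n$-flat.

For the second and third terms, observe that
$$\operatorname{av}E_k\Pi_1E_k\preceq2\Gamma+2\operatorname{av}W_k\Pi_1W_k .$$
Flatness of the noise gives $\|\operatorname{av}W_k\Pi_1W_k\|\le K\beta\operatorname{rank}\Pi_1$. Beyond the first $\lceil r\sqrt m\rceil$, the eigenvalues of $\Gamma$ are at most $Cn/\sqrt m$. By the definition of $\Pi_2$ and by (B.6), every unit vector $z$ with $\Pi_2z=0$ satisfies
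$$\operatorname{av}|\Pi_1G_kz|^2\le2\operatorname{av}|\Pi_1E_kz|^2+2\operatorname{av}|\Pi_1W_kz|^2\le Crn/\sqrt m .$$
These two terms are therefore $Crn/\sqrt m$-flat. The fourth term is also $Crn/\sqrt m$-flat, by the check in step 4 of the algorithm, Lemma 1 and (B.6).

Thus $(\tilde G_k)$ is $b$-flat with $b=C\big(r+(\log n)^{3/2}\big)n/\sqrt m$. Lemma 2 with $s=8r$ gives
$$\big\|\hat\Delta_v-(\Delta-[\Delta]_{8r})-\bar W\big\|_F\le C\rho_1\qquad\text{on }\mathcal A_v .$$

*Step 5: conclusion.* Apply Lemma 3 once more and choose $K_4$ accordingly. Under $H_0$, (A1) gives $\sigma_i(F_k)\le\sigma_i(\Pi_2W_k\Pi_2)$, so the check in step 4 passes whenever the noise is flat. The total probability of a false rejection is at most $\alpha/2+o(1)$.

If $\tau_{8r}^2>4K_4\rho_1^2$, then with probability at least $1-\alpha/4-o(1)$ either one of the checks rejects or the second trace exceeds $K_4\rho_1^2$. ∎

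### B.4. Proof of Theorem 4

Let $q=9r$ and $\lambda=4q\rho$. Draw $u_1,\dots,u_q$ independently and uniformly from $\{\pm n^{-1/2}\}^n$, and draw labels $b_1,\dots,b_m$ independently and uniformly from $\{1,\dots,q\}$. Group 2 has baseline $\mathbf 1\mathbf 1^\top/2$ and no effects. For group 1, set
$$\Delta=\frac\lambda{2q}\sum_{b=1}^qu_bu_b^\top,\qquad R_1^{(k)}=-\frac\lambda2\,u_{b_k}u_{b_k}^\top .$$
These parameters are admissible because $\lambda=o(n)$. With probability tending to one, the Gram matrix of the $u_b$ is at least $I/2$. On that event $\tau_{8r}^2\ge r\lambda^2/(4q)^2\ge\rho^2$.

Put $X_k=2(\Delta+R_1^{(k)})$, and let $X$ be the array of all entries $X_{k,ij}$. The monomials in the variables $2A^{(k)}_{u,ij}-1$, $i\le j$, form an orthonormal basis under $\mathbb Q$. Under $\mathbb P$, a monomial involving group 2 has mean zero. The monomial indexed by a set $\mathcal I$ of entries of group 1 has mean $\mathrm E\prod_{e\in\mathcal I}X_e$. By Cauchy–Schwarz, with $X'$ an independent copy,
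$$\frac{(\mathrm E_{\mathbb P}f-\mathrm E_{\mathbb Q}f)^2}{\operatorname{Var}_{\mathbb Q}f}\le\sum_{1\le|\mathcal I|\le d}\Big(\mathrm E\prod_{e\in\mathcal I}X_e\Big)^2\le\sum_{p=1}^d\frac{\mathrm E\langle X,X'\rangle^p}{p!}. \tag{B.7}$$
The second inequality holds because $\mathrm E\langle X,X'\rangle^p$ is the sum of the squared moments over all ordered $p$-tuples of entries.

We have
$$\langle X,X'\rangle=\lambda^2\sum_{b,b'}N_{bb'}\langle u_b,u'_{b'}\rangle^2,\qquad N_{bb'}=\sum_k\big(1_{\{b_k=b\}}-\tfrac1q\big)\big(1_{\{b_k'=b'\}}-\tfrac1q\big).$$
Hoeffding's inequality gives $\|N_{bb'}\|_{L^p}\le C\sqrt{mp}$ and $\|\langle u_b,u'_{b'}\rangle^2\|_{L^p}\le Cp/n$, and these two factors are independent. Using $p!\ge(p/e)^p$, the right side of (B.7) is at most
$$\sum_{p=1}^d\Big(\frac{Cq^2\lambda^2\sqrt{md}}{n}\Big)^p=o(1).\qquad\blacksquare$$
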